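# Sharp stability bounds for stochastic programs with independent right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under second-order growth, optimal solutions of programs with simple recourse are upper Lipschitz in the Kolmogorov–Smirnov distances between the marginal distributions. We determine how far this extends to complete linear recourse when the right-hand sides are independent under both the true and the approximating measure. For two stages the best Lipschitz constant is a projected length of a parametric simplex path, and it can be exponential in the size of the program. For bounded right-hand sides and dual variables, the largest Hölder exponent that admits a subexponential constant is exactly 2/3. The corresponding inequality is attained with equality. From three stages on this exponent is 1/2. For stages of fixed size with bounded integer matrices, the Lipschitz bound and the Law of Iterated Logarithm hold with constants doubly exponential in the number of stages, and such growth does occur.

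*Keywords:* Stochastic programming with recourse; Quantitative stability; Kolmogorov–Smirnov distance; Parametric simplex method; Law of Iterated Logarithm

## 1. Introduction

This paper asks how much of the Lipschitz stability of simple recourse survives for other recourse structures. Let $M$ be the optimal set of a program with simple recourse that satisfies a second-order growth condition with constant $\alpha$. Shapiro [13, Theorem 3.1] proved that a nearby solution $\hat x$ of an approximating program satisfies

$$\operatorname{dist}(\hat x,M)\le \alpha^{-1}\|A\|\sum_i (q_i^++q_i^-)\,\|\hat F_i-F_i\|_\infty. \tag{1.1}$$

Here $A$ is the technology matrix, and $F_i,\hat F_i$ are the true and approximating marginal distribution functions of the right-hand side. The exponent is one, and the recourse enters only through the ranges $q_i^++q_i^-$ of the dual variables. For general recourse, a bound in terms of marginals requires a fixed dependence structure. We take the components to be independent under both measures.

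Two kinds of estimates are known for complete recourse (see [9] for a survey). Wasserstein estimates have exponent $1/2$ [10]. Lipschitz estimates involve probabilities of translated normal cones [13, Theorem 2.1], or distribution functions of linear transforms of the right-hand side [11]. For product measures the latter readily give a bound like (1.1), with a constant that grows with the number of dual vertices. Recent sampling rates in the Lipschitz norm [16] leave the constant unspecified. For multistage programs, [3, 4] give Lipschitz estimates for optimal values.

We show that beyond simple recourse one must give up either the exponent or the moderate constant. In Section 2 we identify the best constant in the two-stage analogue of (1.1). Section 3 contains the main result. For bounded supports we prove a bound with exponent $2/3$ whose constant, like that of (1.1), depends on the recourse only through ranges of dual variables. An example with small integer matrices attains this bound. It also shows that every larger exponent needs a constant exponential in the number of rows. Bounded densities restore exponent one with a polynomial constant.

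In Section 4 we show that the corresponding exponent falls to $1/2$ for three or more stages. We also extend (1.1) and the Law of Iterated Logarithm to multistage programs with integer matrices, with upper and lower bounds on the constant that are both doubly exponential in the horizon.

We write $\|x\|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$-norm, $\|A\|$ for the Euclidean operator norm and $e_i$ for the coordinate vectors, and we put $s_+=\max\{s,0\}$. For functions on $\mathbb R$, $\|\cdot\|_p$ is the $L_p$-norm. A mollification is a convolution with a smooth, compactly supported probability density.

## 2. Parametric simplex paths and the best Lipschitz constant

Let $W$ have $r$ rows. Suppose that $\Gamma=\{\gamma\in\mathbb R^r: W^{\mathrm T}\gamma\le q\}$ is nonempty and bounded, that is, the recourse is complete and dual feasible. Then

$$G(t)=\min\{q\cdot y: Wy=t,\ y\ge0\}=\max_{\gamma\in\Gamma}t\cdot\gamma .$$

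The true and approximating programs minimize, over a set $S\subset\mathbb R^m$, the functions

$$f(x)=c\cdot x+\mathbb E_P\,G(h-Ax),\qquad \psi(x)=c\cdot x+\mathbb E_{\hat P}\,G(h-Ax).$$

*Throughout, $P$ and $\hat P$ are product measures with finite first moments.* Their marginal distribution functions are $F_i$ and $\hat F_i$. We put

$$\varepsilon_i=\|\hat F_i-F_i\|_\infty,\qquad w_i=\max_{\gamma\in\Gamma}\gamma_i-\min_{\gamma\in\Gamma}\gamma_i .$$

For simple recourse $w_i=q_i^++q_i^-$. Let $M$ be the set of minimizers of $f$ over $S$, and let $\hat x$ be a minimizer of $\psi$ over $S$. We use the hypothesis of [13].

**Assumption A.** The set $M$ is nonempty, and there are $\alpha>0$ and a neighborhood $V$ of $M$ such that $\hat x\in V$ and

$$f(x)\ge \inf_S f+\alpha\operatorname{dist}(x,M)^2,\qquad x\in S\cap V.$$

Put $\delta=\psi-f$ and $d=\operatorname{dist}(\hat x,M)$. For $x\in M$ we have $\psi(\hat x)\le\psi(x)$, and hence $\alpha d^2\le\delta(x)-\delta(\hat x)$. This gives the variational principle of [13] in the following form. If $\omega$ is continuous and $|\delta(x)-\delta(y)|\le\omega(\|x-y\|)$ for all $x,y$, then

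$$\alpha d^2\le\omega(d). \tag{2.1}$$

To estimate increments of $\delta$, fix $x,y$ and define

$$u_{i,z}(s)=G(z+se_i-Ax)-G(z+se_i-Ay).$$

This function is bounded and has finitely many linear pieces, so its derivative has compact support. Replacing the marginals one at a time and integrating by parts, we obtain

$$\delta(x)-\delta(y)=-\sum_{i=1}^r\mathbb E\int u_{i,Z_i}'(s)\,\big(\hat F_i(s)-F_i(s)\big)\,\mathrm ds. \tag{2.2}$$

Here $Z_i$ has independent components. Its $j$th component has distribution $\hat F_j$ for $j<i$, is zero for $j=i$, and has distribution $F_j$ for $j>i$.

Call the line $\{z+se_i\}$ *generic* if it misses the normal cones of all faces of $\Gamma$ of dimension at least two, and meets the normal cone of each edge at most once. This holds for almost every $z$. As $s$ increases along a generic line, $\nabla G$ runs through vertices $\gamma^0,\dots,\gamma^N$ of $\Gamma$. Consecutive vertices are adjacent, and their $i$th coordinates increase strictly. This is the path of the parametric simplex method when the $i$th right-hand side is varied, and we call it an *$i$-path*. There are finitely many $i$-paths. Define

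$$\ell_i=\max\Big\{\sum_{j=1}^N|Av\cdot(\gamma^j-\gamma^{j-1})| :\ \|v\|=1,\ (\gamma^0,\dots,\gamma^N)\text{ an $i$-path}\Big\}.$$

**Theorem 2.1.** *Under Assumption A,*

$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}\sum_{i=1}^r\ell_i\,\varepsilon_i. \tag{2.3}$$

*No coefficient can be decreased. More precisely, fix $W,q,A$, a number $\alpha>0$ and an index $i$ with $\ell_i>0$. For every sufficiently small $\varepsilon>0$ there are $c$, a segment $S$, measures $P,\hat P$ and a minimizer $\hat x$ such that Assumption A holds, $\varepsilon_i=\varepsilon$, $\varepsilon_j=0$ for $j\ne i$, and (2.3) is an equality.*

**Proof.** Let $\tilde G$ be a mollification of $G$ and let $\|v\|=1$. For every $z$, the function $s\mapsto Av\cdot\nabla\tilde G(z+se_i)$ is an average of step functions of variation at most $\ell_i$. Hence its variation is at most $\ell_i$.

Integrating along the segment from $y$ to $x$, we see that $u_{i,z}$, formed with $\tilde G$, has variation at most $\ell_i\|x-y\|$. Variation is lower semicontinuous under pointwise convergence, so the same holds for $G$. Now (2.3) follows from (2.2) and (2.1).

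For the converse, take a unit vector $v$ and a path that attain $\ell_i$. On the corresponding line choose points $t^0,\dots,t^N$, with $t^j$ interior to the normal cone at $\gamma^j$. Put

$$\sigma_j=\operatorname{sign}\big(Av\cdot(\gamma^j-\gamma^{j-1})\big)\quad(1\le j\le N),\qquad \sigma_0=\sigma_{N+1}=0.$$

For $2\varepsilon\le1/(N+1)$ define

$$P\{t^j\}=\frac1{N+1},\qquad \hat P\{t^j\}=\frac1{N+1}+\varepsilon(\sigma_j-\sigma_{j+1}). \tag{2.4}$$

Only the $i$th component is random, so these are product measures. The partial sums of the perturbation are $-\varepsilon\sigma_{j+1}$, whence $\varepsilon_i=\varepsilon$.

On an interval around $\theta=0$ that does not depend on $\varepsilon$, both $f(\theta v)$ and $\psi(\theta v)$ are affine. The slope of the first exceeds that of the second by

$$\varepsilon\sum_{j=0}^N(\sigma_j-\sigma_{j+1})\,Av\cdot\gamma^j=\varepsilon\ell_i.$$

Put $d=\ell_i\varepsilon/\alpha$ and $S=\{\theta v:0\le\theta\le d\}$, and choose $c$ so that the slope of $f$ is $\alpha d$. For small $\varepsilon$ we then have $f(\theta v)-f(0)=\alpha d\theta\ge\alpha\theta^2$ on $S$, while $\psi$ is constant on $S$. Thus $M=\{0\}$, and we may take $\hat x=dv$. □

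For simple recourse $\Gamma$ is a box and an $i$-path has at most one edge. Then $\ell_i=w_i\|A^{\mathrm T}e_i\|$, and (1.1) follows.

More generally, let $W$ be an integer matrix whose minors are at most $\Delta$ in absolute value. By Cramer's rule, each edge of $\Gamma$ is parallel to an integer vector with entries bounded by $\Delta$. Along an $i$-path the $i$th entry of this vector is nonzero. Consequently $\ell_i\le\sqrt r\,\Delta\|A\|w_i$. In particular, (1.1) holds for totally unimodular recourse, with $w_i$ in place of $q_i^++q_i^-$, up to the factor $\sqrt r$.

## 3. Stability bounds that do not depend on the recourse matrix

We now look for bounds that involve $\Gamma$ only through the widths $w_i$ and the diameter

$$D=\operatorname{diam}(A^{\mathrm T}\Gamma)\le\|A\|\Big(\sum_i w_i^2\Big)^{1/2}.$$

The proof of Theorem 2.1 estimated $u_{i,z}'$ in $L_1$. Convexity gives an estimate in $L_2$ that does not involve the paths. Estimates of this type for differences of convex functions are known; see [14].

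**Theorem 3.1.** *Under Assumption A,*

$$\operatorname{dist}(\hat x,M)\le D^{1/3}\Big(\alpha^{-1}\sum_{i=1}^r w_i^{1/2}\,\|\hat F_i-F_i\|_2\Big)^{2/3}. \tag{3.1}$$

*If, for each $i$, the distributions $F_i$ and $\hat F_i$ are supported in a common interval of length $R_i$, then*

$$\operatorname{dist}(\hat x,M)\le D^{1/3}\Big(\alpha^{-1}\sum_{i=1}^r (w_iR_i)^{1/2}\,\varepsilon_i\Big)^{2/3}. \tag{3.2}$$

**Proof.** The values of $u=u_{i,z}$ lie between the minimum and the maximum of $\gamma\cdot A(y-x)$ over $\Gamma$. This interval has length at most $D\|x-y\|$. Let $b$ be its midpoint.

The function $u$ is a difference of two convex functions, each with slopes in an interval of length $w_i$. Hence $u'$ has variation at most $2w_i$. Since $u'$ has compact support,

$$\int (u')^2\,\mathrm ds=-\int(u-b)\,\mathrm du'\le w_iD\|x-y\|.$$

By (2.2), the Cauchy–Schwarz inequality and (2.1),

$$\alpha d^2\le (Dd)^{1/2}\sum_i w_i^{1/2}\|\hat F_i-F_i\|_2 .$$

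This is (3.1). The inequality $\|\hat F_i-F_i\|_2\le R_i^{1/2}\varepsilon_i$ gives (3.2). □

To show that (3.2) cannot be improved, we need a small polytope with a long path. Exponential parametric paths go back to Murty [8], following Klee and Minty [7]. We also need control of the normal cones along the path. For this we use the representation of a parabola by iterated tent maps, as in [17] and the polyhedral formulations of [1].

Let $\Lambda(b)=\min\{2b,2-2b\}$, let $\Lambda^i$ be its $i$th iterate, and put $N=2^k$. Index the coordinates by $0,\dots,k$ and consider

$$\Gamma_k=\{\gamma:\ 0\le\gamma_i,\ \ \gamma_i\le2\gamma_{i-1},\ \ \gamma_i\le2-2\gamma_{i-1},\ \ i=1,\dots,k\}\subset[0,1]^{k+1}.$$

For $j=0,\dots,N$ put

$$\gamma^j=\big(j/N,\Lambda(j/N),\dots,\Lambda^k(j/N)\big),\qquad t^j=\big(2j/N-1,\,4^{-1},\dots,4^{-k}\big).$$

The last coordinate of $\gamma^j$ is $1$ for odd $j$ and $0$ for even $j$.

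**Lemma 3.1.** *If $\sum_{i=0}^k2^i|z_i|\le2^{-k}$, then $\gamma^j$ maximizes $(t^j+z)\cdot\gamma$ over $\Gamma_k$.*

**Proof.** Put $t=t^j+z$. For $i\ge1$, the slopes of $b\mapsto\sum_{l=i}^kt_l\Lambda^{l-i}(b)$ on $[0,1]$ are at least

$$t_i-\sum_{l>i}2^{l-i}|t_l|\ \ge\ 2^{-i}\Big(2^{-k}-\sum_{l\ge i}2^l|z_l|\Big)\ \ge\ 0.$$

By backward induction on $i$, it is therefore optimal to take $\gamma_i$ as large as possible, that is, $\gamma_i=\Lambda(\gamma_{i-1})$. The curve $b\mapsto(b,\Lambda(b),\dots,\Lambda^k(b))$ is affine between consecutive multiples of $1/N$. Hence some $\gamma^l$ is a maximizer.

The function $p(b)=b-b^2$ satisfies $4p(b)=\Lambda(b)+p(\Lambda(b))$. Iterating this identity and using $p(0)=p(1)=0$, we get $\sum_{i=1}^k4^{-i}\gamma^l_i=p(l/N)$. It follows that

$$t^j\cdot(\gamma^j-\gamma^l)=(j-l)^2/N^2.$$

On the other hand $|\gamma^j_i-\gamma^l_i|\le2^i|j-l|/N$, so $|z\cdot(\gamma^j-\gamma^l)|\le|j-l|/N^2$. Thus $t\cdot\gamma^j\ge t\cdot\gamma^l$. □

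**Theorem 3.2.** *For every $k\ge2$ there are two programs with scalar $x$ and the properties (a) and (b) below. In both, $W$ has at most $k+2$ rows and $3k+2$ columns, the entries of $W,q,A$ belong to $\{0,\pm1,\pm2\}$, $w_i\le2$ and $D\le3$. All marginals are supported in $[-1,1]$, and $\hat P$ differs from $P$ in a single marginal, at Kolmogorov–Smirnov distance $\varepsilon$.*

(a) *In the first program $\alpha=1$, $\varepsilon=2\cdot8^{-k}$, and (3.1) and (3.2) are equalities.*

(b) *In the second program $S=[-1,1]$, $M=\{0\}$, $\alpha=1/2$, and $f$ and $\psi$ are strongly convex on $S$. For every $0<\varepsilon\le2\cdot8^{-k}$, the measure $\hat P$ can be chosen so that*

$$\hat x=2^k\varepsilon. \tag{3.3}$$

**Proof.** Take $\Gamma=\Gamma_k$, $Ax=xe_k$ and $h=t^J+4^{-k}e_k$. Under $P$, let $J$ be uniform on $\{0,\dots,N\}$. Define $\hat P$ as in (2.4): add $2\varepsilon$ to the probability of each odd index, subtract $\varepsilon$ at $0$ and at $N$, and subtract $2\varepsilon$ at the other even indices. This is possible because $2\varepsilon\le4/N^3\le1/(N+1)$. Only $h_0$ is random, and $|\hat F_0-F_0|$ equals $\varepsilon$ on $[-1,1)$ and vanishes elsewhere.

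By Lemma 3.1, on the interval $I=[0,2\cdot4^{-k}]$ the function $x\mapsto G(h-Ax)$ is affine. Its slope is $-1$ if $J$ is odd and $0$ if $J$ is even. Thus on $I$ the slope of $f$ is $c-P\{J\text{ odd}\}$, and the slope of $\psi$ is smaller by $N\varepsilon$.

For (a), take $S=I$ and $c=P\{J\text{ odd}\}+2\cdot4^{-k}$. Then $M=\{0\}$, and the growth condition holds on $S$ with $\alpha=1$. For $\varepsilon=2\cdot8^{-k}$ the function $\psi$ is constant on $S$, so $\hat x=2\cdot4^{-k}$ is a minimizer. We have $D=w_0=1$ and $R_0=2$. The right-hand sides of (3.1) and (3.2) therefore both equal $2^{1/3}\varepsilon^{2/3}=2\cdot4^{-k}$.

For (b), take $c=P\{J\text{ odd}\}$ and add a simple recourse row with cost $|\eta-x|$. Here $\eta$ is independent of $J$ and uniform on $[-1,1]$ under both measures. On $S=[-1,1]$ this adds $(1+x^2)/2$ to both objectives. By convexity of the remaining terms,

$$f(x)\ge f(0)+\tfrac12x^2,\qquad \psi(x)\ge\psi(0)+\tfrac12x^2-N\varepsilon x$$

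on $S$, with equality on $I$. Since $N\varepsilon\in I$, the unique minimizer of $\psi$ is $N\varepsilon$. □

Taking $\varepsilon=2\cdot8^{-k}$ in (3.3), we see that an estimate $\operatorname{dist}(\hat x,M)\le C\varepsilon^\theta$ for the second program requires

$$C\ge2^{1-\theta}\,2^{(3\theta-2)k}.$$

For every $\theta>2/3$ this is exponential in the size of the program. Only one marginal is perturbed, and the data are of unit scale.

The lengths $R_i$ cannot be removed from (3.2), even at the price of a smaller exponent. Indeed, multiply $h_0,\dots,h_k$ in (b) by $4^k/2$. By homogeneity $I$ becomes $[0,1]$. The choice $\varepsilon=1/(2N+2)$ then gives $\hat x=N\varepsilon\ge2/5$, although $\varepsilon\to0$ as $k\to\infty$.

The example uses concentrated distributions. As in the smoothed analysis of the simplex method [15], noise in the data removes the exponential behavior.

**Theorem 3.3.** *Suppose that Assumption A holds and $A\ne0$. Suppose that each $F_i$ has a density bounded by $\phi$, and that $F_i$ and $\hat F_i$ are supported in a common interval of length $R$. With $w=\max_iw_i$ and $\varepsilon=\max_i\varepsilon_i$,*

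$$\operatorname{dist}(\hat x,M)\le\max\Big\{\frac{2r^2w\|A\|(R\phi)^{1/2}}{\alpha},\ \frac1{\phi\|A\|}\Big\}\,\varepsilon. \tag{3.4}$$

**Proof.** In estimating $\delta(x)-\delta(y)$ we may replace $G$ by a mollification and pass to the limit. The integral of $\partial_i^2G$ along any line parallel to $e_i$ is then at most $w$.

Put $\tau=\|A\|\|x-y\|$ and pass from $Ay$ to $Ax$ one coordinate at a time. This splits (2.2) into $r^2$ terms. Up to sign, the term $(i,j)$ is formed with

$$u(s)=G(z+Z_i+se_i+\tau_je_j)-G(z+Z_i+se_i),$$

where $z$ is deterministic and $0\le\tau_j\le\tau$.

If $j=i$, then $u$ is monotone with variation at most $w\tau$. The term is at most $w\tau\varepsilon$ in absolute value.

Let $j\ne i$. Fix all components of $Z_i$ except the $j$th, and let $\mu$ be the law of that component. The average $\bar u$ of $u$ with respect to $\mu$ satisfies, for a suitable $z'$,

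$$\bar u'(s)=\int\partial_i\partial_jG(z'+se_i+be_j)\,\nu(b)\,\mathrm db,\qquad \nu(b)=\mu([b-\tau_j,b]).$$

Here $\int\nu=\tau_j$. Also $\nu\le\phi\tau+2\varepsilon$, because $\mu$ is given by $F_j$ or $\hat F_j$. Convexity yields $(\partial_i\partial_jG)^2\le\partial_i^2G\,\partial_j^2G$. Hence, by the Cauchy–Schwarz inequality,

$$\bar u'(s)^2\le w(\phi\tau+2\varepsilon)\int\partial_i^2G(z'+se_i+be_j)\,\nu(b)\,\mathrm db.$$

Integration in $s$ gives $\|\bar u'\|_2^2\le w^2\tau(\phi\tau+2\varepsilon)$. Now (2.1) yields, with $\tau=\|A\|d$,

$$\alpha d^2\le rw\tau\varepsilon+r(r-1)\,w\varepsilon\,\big(R\tau(\phi\tau+2\varepsilon)\big)^{1/2}.$$

If $\phi\tau\le\varepsilon$, then (3.4) is immediate. Otherwise, since $R\phi\ge1$, the right-hand side is at most $2r^2w\tau\varepsilon(R\phi)^{1/2}$, and (3.4) follows again. □

The power $\phi^{1/2}$ is the correct one. In the second program of Theorem 3.2 take $h=t^J+z$, where the $z_i$ are uniform on $[-4^{-k-1},4^{-k-1}]$ and independent of each other and of $J$ and $\eta$. All densities are then bounded by $\phi=2\cdot4^k$, and Lemma 3.1 applies for $|x|\le4^{-k}/2$. For $\varepsilon\le8^{-k}/2$ we obtain $\hat x=2^k\varepsilon=(\phi/2)^{1/2}\varepsilon$. Since $r=k+2$, this matches (3.4) up to a factor $O(\log^2\phi)$.

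## 4. Stability of optimal solutions of multistage programs

Consider now $T$ recourse stages, so that the preceding sections correspond to $T=1$. Put $Q_{T+1}=0$ and, for $t=T,\dots,1$,

$$G_t(z)=\inf\{q_t\cdot y+Q_{t+1}(y): W_ty=z,\ y\ge0\},\qquad Q_t(x)=\mathbb E_P\,G_t(h_t-A_tx). \tag{4.1}$$

Define $\hat G_t$ and $\hat Q_t$ in the same way from $\hat P$. The objectives are $f(x)=c\cdot x+Q_1(x)$ and $\psi(x)=c\cdot x+\hat Q_1(x)$. All components $h_{ti}$ are independent under both measures, and we put $\varepsilon_{ti}=\|\hat F_{ti}-F_{ti}\|_\infty$.

We assume that the functions $G_t^0$ obtained by setting every $h_t=0$ are finite. Each is then the support function of a polytope $\Gamma_t$, whose coordinate widths we denote by $w_{ti}$. By backward induction, $G_t-G^0_t$ and $\hat G_t-G_t^0$ are bounded. Hence $G_t$ and $\hat G_t$ are finite convex functions with all subgradients in $\Gamma_t$.

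The usual argument gives exponent $1/2$. Write

$$\hat Q_t(x)-Q_t(x)=\mathbb E_{\hat P}(\hat G_t-G_t)(h_t-A_tx)+(\mathbb E_{\hat P}-\mathbb E_P)\,G_t(h_t-A_tx). \tag{4.2}$$

The oscillation (supremum minus infimum) of the first term is at most that of $\hat Q_{t+1}-Q_{t+1}$. Formula (2.2) remains valid for Lipschitz $G$, and it applies to the second term with $|u'|\le w_{ti}$. Under Assumption A we therefore have

$$\operatorname{dist}(\hat x,M)\le\Big(\alpha^{-1}\sum_{t,i}w_{ti}\|\hat F_{ti}-F_{ti}\|_1\Big)^{1/2}. \tag{4.3}$$

For supports in an interval of length $R$, the norms in (4.3) are at most $R\varepsilon_{ti}$.

A Lipschitz bound needs a further argument, since $G_t$ need not be polyhedral. We track a property of the Hessians that survives the recursion. Arguments of this kind are familiar from $L^\natural$-convexity in inventory theory [18]. Bounds independent of the number of scenarios are also known for proximity in multistage integer programs [2].

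For $H\ge1$, let $C_H$ be the convex cone generated by the matrices $aa^{\mathrm T}$, where $a$ is an integer vector with entries at most $H$ in absolute value. This cone is finitely generated and hence closed. Let $\mathcal K_H$ be the class of Lipschitz convex functions all of whose mollifications have Hessians in $C_H$.

The class $\mathcal K_H$ contains the affine functions and the functions $|a\cdot z|$ and $(a\cdot z)_+$ for such $a$. It is closed under nonnegative combinations and averages of translates. Finite convex functions that converge pointwise converge locally uniformly. Therefore $\mathcal K_H$ also contains every Lipschitz pointwise limit of smooth functions with Hessians in $C_H$. We write $\operatorname{lip}$ for the Lipschitz constant in the $\ell_1$-norm.

**Lemma 4.1.** *Let $\Phi,\hat\Phi\in\mathcal K_H$ be functions of $(z,y)$ with $y$ scalar. Suppose that $\Psi=\inf_y\Phi$ and $\hat\Psi=\inf_y\hat\Phi$ are finite. Then $\Psi,\hat\Psi\in\mathcal K_{2H^2}$ and*

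$$\operatorname{lip}(\hat\Psi-\Psi)\le(1+H)\operatorname{lip}(\hat\Phi-\Phi).$$

**Proof.** The infima are convex and Lipschitz. Mollify $\Phi$ and $\hat\Phi$ with the same kernel of radius $\rho$, and add $\rho y^2$ to both. The Hessians stay in $C_H$, and $\operatorname{lip}(\hat\Phi-\Phi)$ does not increase. As $\rho\to0$, the new infima converge pointwise to $\Psi$ and $\hat\Psi$. So it suffices to prove the Hessian and Lipschitz estimates for the modified functions.

For $0\le\theta\le1$, the function $\Phi_\theta=(1-\theta)\Phi+\theta\hat\Phi$ has a unique minimizer $y_\theta(z)$, which is smooth in $(\theta,z)$. Write the Hessian of $\Phi_\theta$ at $(z,y_\theta(z))$ as $\sum_a\lambda_aaa^{\mathrm T}$, with $a=(a',a_y)$ and $\lambda_a\ge0$. Put $\sigma=\sum_a\lambda_aa_y^2>0$. The Hessian of $\min_y\Phi_\theta$ is the Schur complement, which equals

$$\frac1{2\sigma}\sum_{a,b}\lambda_a\lambda_b\,(b_ya'-a_yb')(b_ya'-a_yb')^{\mathrm T}\in C_{2H^2}.$$

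Since $a_y$ is an integer, $|a_ja_y|\le Ha_y^2$. Therefore

$$|\partial y_\theta/\partial z_j|=\sigma^{-1}\Big|\sum_a\lambda_aa_ja_y\Big|\le H.$$

The Lipschitz estimate now follows from the envelope formula

$$\hat\Psi(z)-\Psi(z)=\int_0^1(\hat\Phi-\Phi)(z,y_\theta(z))\,\mathrm d\theta.\qquad □$$

**Theorem 4.1.** *Suppose that Assumption A holds for the program (4.1). Let all $W_t$ and $A_t$ be integer matrices with at most $r$ rows and $r$ columns, and with entries bounded in absolute value by $B\ge1$. Then*

$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}K\sum_{t,i}w_{ti}\,\varepsilon_{ti},\qquad K=(2rB)^{2^{(r+1)T+1}}. \tag{4.4}$$

**Proof.** By Hoffman's theorem [5], the distance from $y$ to the nonempty set $\{y':W_ty'=z,\ y'\ge0\}$ is at most a constant, independent of $y$ and $z$, times $\|W_ty-z\|_1+\sum_l(-y_l)_+$. Since $Q_{t+1}$ is Lipschitz, for large $\mu$ we have

$$G_t(z)=\inf_y\Big\{q_t\cdot y+Q_{t+1}(y)+\mu\|W_ty-z\|_1+\mu\sum_l(-y_l)_+\Big\}.$$

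The same holds for $\hat G_t$, and we use a common $\mu$. The penalty terms belong to $\mathcal K_B$ and cancel in the difference of the two objectives. Thus each stage of the recursion consists of at most $r$ scalar minimizations followed by one expectation. There are at most $(r+1)T$ such steps in all.

Put $H_j=\frac12(2rB)^{2^j}$, so that $H_0=rB$ and $H_{j+1}=2H_j^2$. Suppose that after $j$ steps the true and approximating functions lie in $\mathcal K_{H_j}$, and that their difference has Lipschitz constant $\lambda$. If the next step is a minimization, Lemma 4.1 puts the new functions in $\mathcal K_{H_{j+1}}$ and multiplies $\lambda$ by at most $2H_j$.

Suppose the next step is the expectation of stage $t$. Averaging preserves $\mathcal K_{H_j}$, and substituting $-A_tx$ replaces each vector $a$ by $-A_t^{\mathrm T}a$. So $Q_t,\hat Q_t\in\mathcal K_{rBH_j}\subset\mathcal K_{H_{j+1}}$.

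Mollifications of $G_t$ satisfy $|\partial_i\partial_lG_t|\le H_j\,\partial_i^2G_t$. Hence each of their partial derivatives has variation at most $H_jw_{ti}$ along lines parallel to $e_i$. As in Theorem 2.1, the function $u$ in (2.2) then has variation at most $H_jw_{ti}\|A_t(x-y)\|_1$. By (4.2),

$$\operatorname{lip}(\hat Q_t-Q_t)\le rB\Big(\lambda+H_j\sum_iw_{ti}\varepsilon_{ti}\Big)\le(2H_j)^2\Big(\lambda+\sum_iw_{ti}\varepsilon_{ti}\Big).$$

The product of the factors $(2H_j)^2$ over $0\le j<(r+1)T$ is $K/(2rB)^2$. Since $\|x\|_1\le\sqrt r\|x\|$, inequality (4.4) follows from (2.1). □

Now let $\hat P$ be the product of the empirical marginals of a sample of size $n$, and let $\hat x_n$ be a corresponding solution. The Law of Iterated Logarithm for empirical distribution functions [12, p. 62] states that, with $\beta_n=(2n/\log\log n)^{1/2}$,

$$\limsup_{n\to\infty}\beta_n\|\hat F_n-F\|_\infty\le1\quad\text{almost surely}. \tag{4.5}$$

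If almost surely $\hat x_n\in V$ for large $n$, then Theorem 4.1 gives

$$\limsup_{n\to\infty}\beta_n\operatorname{dist}(\hat x_n,M)\le\alpha^{-1}K\sum_{t,i}w_{ti}\quad\text{almost surely}. \tag{4.6}$$

The next example shows that doubly exponential growth is necessary in (4.4), and even in (4.6). It arranges an exponentially long chain of halving equations as a binary tree. This rearrangement is used in [6] to obtain large Graver elements for multistage matrices. Here the scenarios must share the same matrices, so the branches are selected by independent right-hand sides.

**Theorem 4.2.** *For $T\ge2$ put $\kappa=2^{-2^{T-1}}$. There is a program (4.1) with integer matrices, $S=[-1,1]$, $M=\{0\}$ and growth constant $\alpha=1/2$ on $S$, for which the following holds. Its stage dimensions, matrix entries, costs, widths $w_{ti}$ and right-hand sides are bounded independently of $T$, and:*

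(a) *For every $0<\varepsilon\le\kappa^2/2$, one marginal can be changed by $\varepsilon$ in the Kolmogorov–Smirnov distance so that the unique solution is $\hat x=2\varepsilon/\kappa$.*

(b) *If all marginals are replaced by empirical ones, then $\limsup_n\beta_n|\hat x_n|\ge1/\kappa$ almost surely.*

**Proof.** Let $c=0$. The random data are independent: $\eta$ is uniform on $[-1,1]$, $\zeta$ is uniform on $\{-1,1\}$, and $\xi_2,\dots,\xi_T$ are uniform on $\{0,1\}$. At each recourse stage a free vector in $\mathbb R^3$ is chosen.

At stage 1 we observe $\eta$, choose $y$ and pay $|\eta-x|+|y_1-x|$. At stage $t\ge2$, with previous decision $y$, we observe $\xi_t$, choose $y'$ and pay

$$\big(|y_1'-y_1|+|y_3'-y_2|-4\xi_t\big)_++\big(|y_1'-y_2|+|y_3'-y_3|-4(1-\xi_t)\big)_+. \tag{4.7}$$

At stage 2 we also observe $\zeta$ and pay $|\zeta-y_3|$. At stage $T$ we also pay the terminal cost $\frac12|2y_1'-y_3'|$.

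To put this in the form (4.1), split each free variable into two nonnegative ones. Copy each random number into a free variable by an equation of its own. Represent each absolute value and each positive part by an equation with its own pair of nonnegative slack variables. The equations are then solvable for every right-hand side, and all costs are nonnegative. A change of the right-hand side can be absorbed by the auxiliary variables without changing the decision passed to the next stage. Hence the widths $w_{ti}$ are bounded by an absolute constant.

We compute the objective for any distribution of $\eta$ on $[-1,1]$, and for

$$\hat P\{\zeta=1\}=\tfrac12+\varepsilon,\qquad \hat P\{\xi_t=0\}=p_t\in(0,2/3],$$

where $\varepsilon$ may have either sign. Set the term $|\zeta-y_3|$ aside. Let $U_l(a,b)$ be the optimal expected cost of the last $l$ stages, given that the preceding decision has $y_1=a$ and $y_3=b$, and minimized over $y_2$. Let $U_0(a,b)=|a-b/2|$ be the terminal cost.

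Put $\kappa_l=2^{-2^l}$, and let $\pi_l$ be the product of the $p_t$ over the last $l$ stages. We claim that, for $0\le l\le T-1$,

$$U_l(a,b)\ge\pi_l|a-\kappa_lb|,\quad\text{with equality for }a,b\in[-1,1]. \tag{4.8}$$

This is clear for $l=0$. Suppose it holds for $l-1$, and let $t=T-l+1$.

If $\xi_t=0$, the first term of (4.7) and the triangle inequality show that the remaining cost is at least $\pi_{l-1}|a-\kappa_{l-1}y_2|$. If $\xi_t=1$, the second term shows that it is at least $\pi_{l-1}|y_2-\kappa_{l-1}b|$. Since $1-p_t\ge p_t\kappa_{l-1}$, the expectation is at least $p_t\pi_{l-1}|a-\kappa_{l-1}^2b|$. This is the inequality in (4.8).

For $a,b\in[-1,1]$, choose $y_2=\kappa_{l-1}b$. Take $(y_1',y_3')=(a,y_2)$ if $\xi_t=0$, and $(y_1',y_3')=(y_2,b)$ if $\xi_t=1$. Both terms of (4.7) then vanish, and equality follows.

Write $\pi=\pi_{T-1}$ and note that $\kappa=\kappa_{T-1}$. The expectation of $|\zeta-b|$ equals $1-2\varepsilon b$ on $[-1,1]$, and it grows with unit slope away from that interval. So for $x\in S$, (4.8) gives

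$$\psi(x)=\mathbb E_{\hat P}|\eta-x|+\min_{|b|\le1}\big\{\pi|x-\kappa b|+1-2\varepsilon b\big\}. \tag{4.9}$$

For the true measure this reads $f(x)=\frac32+\frac12x^2+\pi(|x|-\kappa)_+$. Thus $M=\{0\}$ and we may take $\alpha=1/2$.

If $2|\varepsilon|\le\pi\kappa$ and $|x|\le\kappa$, the minimum in (4.9) is attained at $b=x/\kappa$. In that case

$$\psi(x)=\mathbb E_{\hat P}|\eta-x|+1-2\varepsilon x/\kappa. \tag{4.10}$$

For (a), change only the distribution of $\zeta$. Then $\pi=2^{1-T}\ge\kappa$, so (4.10) applies, with $\mathbb E|\eta-x|=(1+x^2)/2$. The derivative of this expression vanishes at $2\varepsilon/\kappa\le\kappa$. By strict convexity of $\psi$ on $S$, this point is the unique minimizer.

For (b), let $\frac12+\varepsilon_n$ be the empirical frequency of $\zeta=1$, and let $\Delta_n$ be the Kolmogorov–Smirnov error for $\eta$. Almost surely the empirical $p_t$ tend to $1/2$ and $\varepsilon_n,\Delta_n\to0$. Hence (4.10) applies for large $n$. On $(-\kappa,\kappa)$, every subgradient of $\mathbb E_{\hat P}|\eta-x|$ is within $2\Delta_n$ of $x$. By convexity, for large $n$ every minimizer satisfies

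$$|\hat x_n-2\varepsilon_n/\kappa|\le2\Delta_n.$$

The Law of Iterated Logarithm for a fair coin gives $\limsup\beta_n|\varepsilon_n|=1$ almost surely. Together with (4.5), this yields $\limsup\beta_n|\hat x_n|\ge2/\kappa-2\ge1/\kappa$. □

We close with two remarks on exponents. At $\varepsilon=\kappa^2/2$, part (a) gives $\hat x=(2\varepsilon)^{1/2}$. Hence any exponent $\theta>1/2$ requires a constant of at least $\kappa^{1-2\theta}$, which is doubly exponential in $T$.

If the stage dimensions may grow, three stages ($T=2$) already suffice to lose the exponent $2/3$. Let the first recourse stage choose $b_0,\dots,b_k$ at cost

$$|\eta-x|+\sum_{j=1}^k|2b_j-b_{j-1}|+|x-b_k|,$$

and let the second charge $|\zeta-b_0|$. Minimizing over $b_1,\dots,b_k$ reduces the last two terms of this display to $|x-2^{-k}b_0|$. So (4.9) holds with $\pi=1$ and $\kappa=2^{-k}$, and $\hat x=(2\varepsilon)^{1/2}$ at $\varepsilon=4^{-k}/2$.

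Thus, for independent bounded right-hand sides, bounded technology coefficients and dual ranges, and fixed $\alpha$, the largest exponent with a subexponential constant is $2/3$ for two stages and $1/2$ for three stages. For simple recourse, (1.1) gives exponent one.

## References

[1] B. Beach, R. Hildebrand and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *Journal of Global Optimization* 84 (2022) 869–912.

[2] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin and R. Weismantel, "Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity," arXiv:2012.11742, 2020.

[3] O. Fiedler and W. Römisch, "Stability in multistage stochastic programming," *Annals of Operations Research* 56 (1995) 79–93.

[4] H. Heitsch, W. Römisch and C. Strugarek, "Stability of multistage stochastic programs," *SIAM Journal on Optimization* 17 (2006) 511–525.

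[5] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[6] C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota and A. Levin, "Tight lower bounds for block-structured integer programs," arXiv:2402.17290, 2024.

[7] V. Klee and G.J. Minty, "How good is the simplex algorithm?," in O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 159–175.

[8] K.G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming* 19 (1980) 213–219.

[9] W. Römisch, "Stability of stochastic programming problems," in A. Ruszczyński and A. Shapiro, eds., *Stochastic Programming* (Elsevier, Amsterdam, 2003) pp. 483–554.

[10] W. Römisch and R. Schultz, "Stability of solutions for stochastic programs with complete recourse," *Mathematics of Operations Research* 18 (1993) 590–609.

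[11] W. Römisch and R. Schultz, "Lipschitz stability for stochastic programs with complete recourse," *SIAM Journal on Optimization* 6 (1996) 531–547.

[12] R.J. Serfling, *Approximation Theorems of Mathematical Statistics* (Wiley, New York, 1980).

[13] A. Shapiro, "Quantitative stability in stochastic programming," *Mathematical Programming* 67 (1994) 99–108.

[14] K. Shashiashvili and M. Shashiashvili, "Estimation of the derivative of the convex function by means of its uniform approximation," *Journal of Inequalities in Pure and Applied Mathematics* 6 (2005), Article 113.

[15] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM* 51 (2004) 385–463.

[16] L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411, 2026.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks* 94 (2017) 103–114.

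[18] P. Zipkin, "On the structure of lost-sales inventory models," *Operations Research* 56 (2008) 937–944.
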